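# The Price of Non-Convexity in Decentralized SGD Is One Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** For strongly convex objectives, Decentralized Stochastic Gradient Descent (DSGD) with a constant step size forgets its initialization geometrically, and its local iterates have variance of order $1/m$ with $m$ clients. We determine what remains of this guarantee for smooth non-convex objectives, when the error is measured to the *global* minimizer and only the communication matrix may be chosen. There is a single obstruction: a convex set that is stable under stochastic gradient steps and misses the minimizer. In its absence, a fixed doubly stochastic matrix brings the mean squared error of the local iterates to $O(\log(m)/m)$ in $O(\log m)$ iterations. This holds from any initialization and with heterogeneous clients, without function values, annealing or added noise. The logarithm cannot be removed. With fresh noise and one spurious local minimum, the best error over all matrices after $t$ iterations is $e^{-\Theta(t)}+\Theta\big(\max\{1,\log(m/\log t)\}/m\big)$. Our main tool is a form of Jensen's inequality that holds without convexity.

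## 1 INTRODUCTION

In decentralized learning, $m$ clients train a model by alternating local stochastic gradient steps with averaging over a communication graph. The basic method, DSGD, is valued for its linear speed-up: averaging divides the effect of the noise by $m$ (Lian et al., 2017; Koloskova et al., 2020).

Versini, Mangold and Dieuleveut (2026) made this precise by treating constant-step DSGD as a Markov chain. For strongly convex objectives, the chain converges geometrically to a stationary law. Under that law, each *local* iterate has variance proportional to $1/m$ at first order in the step size, whatever the graph.

Without convexity, this variance reduction is also a liability, because noise is what carries SGD out of spurious minima. On the complete graph, an escape takes time exponential in $m$. Accordingly, the usual non-convex guarantees concern stationary points. This leaves a natural question. *Is there a graph on which unmodified DSGD keeps its geometric rate and the linear speed-up of its local iterates, around the global minimizer?*

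We answer this question with a necessary and sufficient condition and with matching bounds.

- In Section 3, we prove a **Jensen inequality for non-convex functions**. Fixed patterns of averaging and gradient steps merge two parameters into one whose loss is at most their average loss, up to any tolerance. This yields a circuit that selects the global minimizer without evaluating the objective.
- In Section 4, we show that some graph makes DSGD converge globally **if and only if the problem has no convex trap**. In that case the error is $O(\log(m)/m)$ after $O(\log m)$ iterations. This covers problems on which SGD and minibatch SGD never reach the global minimizer.
- In Section 5, we prove a **lower bound for every doubly stochastic matrix** and determine the best achievable error for every $m$ and every horizon. On a fixed graph, exact linear speed-up at the global minimizer is possible, but it requires $e^{\Theta(m)}$ iterations.

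**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Doubly stochastic matrices have non-negative entries and need not be symmetric. Positive constants $c,C,C_0,\dots$ may depend on the problem, including the dimension and the step size. They never depend on $m$, $t$, the matrix, the initialization or the size parameter $n$ used below.

## 2 PROBLEM SETTING

**Decentralized Learning.** Client $k$ holds $\theta^{(k)}_t\in\mathbb R^d$ and has access to a stochastic gradient $G^{(k)}_{t+1}(\cdot)$. For a step size $\gamma$ and a doubly stochastic matrix $W$, the iteration is

$$\theta^{(k)}_{t+1}=\sum_{\ell=1}^m W_{k\ell}\Big(\theta^{(\ell)}_t-\gamma\,G^{(\ell)}_{t+1}(\theta^{(\ell)}_t)\Big).\tag{DSGD}$$

**Assumptions.** Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with diameter $R$. Let $T(\theta)=\theta-\gamma\nabla f(\theta)$ be the gradient step for the objective $f$.

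**A1 (Regularity).** The function $f$ is $L$-smooth, $\gamma\le1/L$, and $f$ has a unique minimizer $\theta^\star$ over $\mathcal X$. For some $\mu>0$ and $r\in(0,R]$,
$$\|T(\theta)-\theta^\star\|\le(1-\gamma\mu)\|\theta-\theta^\star\|\quad\text{on }B:=\{\theta\in\mathcal X:\|\theta-\theta^\star\|\le r\}.$$

The last condition holds if $\theta^\star$ is a non-degenerate interior minimizer of a $C^2$ function. Nothing is assumed about the other critical points. By compactness, we may fix $\Delta\in(0,R^2/(2\gamma)]$ such that every $\theta\in\mathcal X$ with $f(\theta)\le f(\theta^\star)+\Delta$ lies in $B$.

**A2 (Stochastic gradients).** Each $G^{(k)}_t$ has the law of a random $L$-Lipschitz vector field $G$, with $\mathbb E\,G=\nabla f$ and $(\mathrm{Id}-\gamma G)(\mathcal X)\subset\mathcal X$. The sequences $(G^{(k)}_t)_{t\ge1}$ of different clients are independent.

Dependence across time is arbitrary. Thus A2 covers a shared objective with fresh samples. It also covers heterogeneous clients whose objectives $f_k$ are drawn once from a population with mean $f$, with or without sampling noise. In that case, replacing $\theta^\star$ by a minimizer of $\frac1m\sum_kf_k$ changes our upper bounds only by constants (Remark B.5). An invariant ball $\mathcal X$ exists, for instance, for losses with bounded gradients plus weight decay.

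We stack the iterates into $\Theta_t$, set $\Theta^\star=\mathbf 1\otimes\theta^\star$, and study

$$\mathrm{Err}_t(W):=\sup_{\Theta_0\in\mathcal X^m}\ \frac1m\sum_{k=1}^m\mathbb E\|\theta^{(k)}_t-\theta^\star\|^2 .$$

Let $\mathcal S$ be the support of the law of the random map $\mathrm{Id}-\gamma G$, for the uniform norm on $\mathcal X$. A **convex trap** is a non-empty closed convex set $\mathcal C\subset\mathcal X$ such that $\theta^\star\notin\mathcal C$ and $S(\mathcal C)\subset\mathcal C$ for all $S\in\mathcal S$.

**A3.** There is no convex trap.

A3 holds if SGD with independent draws of $G$ reaches $B$ with positive probability from every point. It is strictly weaker than this. Take a radial $f$ on $\mathbb R^2$ whose critical points are a global minimum at $0$, a circle of maxima, and a circle of radially non-degenerate local minima. Let the noise be additive and uniform on a small disc. Started on the outer circle, SGD stays in a thin annulus forever, for every batch size. Yet a convex trap would contain a critical point, as a limit point of gradient descent. It would then contain the whole circle through that point, and hence the origin. So A3 holds, however small the noise is.

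## 3 DETERMINISTIC CIRCUITS

We first study what averaging and exact gradient steps can compute. A **circuit** of depth $D$ has nodes in layers $0,\dots,D$. Layer $0$ holds the inputs, and layer $D$ is a single output node. Each node $v$ outside layer $0$ has the value
$$x_v=\sum_u\omega_{vu}\,T(x_u),$$
where $u$ ranges over the previous layer and the $\omega_{vu}$ are fixed convex weights. Circuits can be composed, lengthened by steps of $T$, and averaged when their depths agree.

**Proposition 3.1 (Jensen's inequality without convexity).** *Let $w\in(0,1)$ be rational and $\varepsilon\in(0,1)$. There is a finite family of two-input circuits $\mathsf J$, of a common depth $O(\varepsilon^{-10})$ and depending only on $(w,\varepsilon)$, with the following property. In any dimension, for any $L$-smooth $f$ with $\gamma\le1/L$ and $T(\mathcal X)\subset\mathcal X$, and any $x,y\in\mathcal X$, at least a fraction $1-\varepsilon$ of the family satisfies*
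$$f(\mathsf J(x,y))\le(1-w)f(x)+wf(y)+\varepsilon R^2/\gamma .$$

The proof, in Appendix A, runs decentralized gradient descent on a circle with a geometrically shrinking averaging window. Two energies decrease along this dynamics. The first bounds the loss averaged near *every* point of the circle. The second shows that the parameter is nearly constant near *most* points.

Iterating the inequality turns an average into a selection.

**Proposition 3.2 (Selection gate).** *Assume A1 and $T(\mathcal X)\subset\mathcal X$. Let $\kappa=\max\{1/(\gamma\mu),\,R/r,\,R^2/(\gamma\Delta)\}$. There is a circuit $\mathsf O$ with rational weights, invariant under exchange of its two inputs, such that for all $x,y\in\mathcal X$,*
$$x\in B\ \text{ or }\ y\in B\quad\Longrightarrow\quad\|\mathsf O(x,y)-\theta^\star\|\le r/2 .$$
*It depends only on the three ratios in $\kappa$. Its depth $D$ is bounded by a universal polynomial in $\kappa$.*

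## 4 STOCHASTIC ALGORITHM

**Theorem 4.1 (Global convergence).** *Assume A1–A3. There are constants $C_0,C,t_0$ such that, whenever $C_0\log m\le n\le m/C_0$, there is an irreducible doubly stochastic $m\times m$ matrix $W$ with*
$$\mathrm{Err}_t(W)\le2R^2(1-\gamma\mu)^{2(t-t_1)}+C\,\frac nm\qquad\text{for all }t\ge t_1:=t_0+\Big\lceil\frac{12R}{\gamma\mu r}\log\frac mn\Big\rceil .$$
*For $n$ of order $\log m$, the error is therefore $O(\log(m)/m)$ at all times after $O(\log m)$ iterations.*

When the iterates form a Markov chain, the bound $Cn/m$ also holds under each of its stationary laws.

**Corollary 4.2 (Dichotomy).** *Under A1 and A2, exactly one of the following holds.*

1. *There is a convex trap, and $\mathrm{Err}_t(W)\ge c$ for all $m$, $t$ and $W$.*
2. *There are matrices $W_m$ with $\mathrm{Err}_t(W_m)\le C\log(m)/m$ for all $m\ge2$ and $t\ge C\log m$.*

Indeed, gradient steps and averaging both preserve a convex trap, and Theorem 4.1 covers the other case.

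**The graph.** The network is a loop through one large group of clients, the *hub*. Small averaging trees start from the hub's parameter, and by A3 each ends in $B$ with some positive probability. A tournament of selection gates raises this probability close to one. These two parts use $O(n)$ clients. A chain of groups of geometrically increasing sizes then carries the result back to the hub. Each of its $O(\log(m/n))$ groups contributes $O(1)$ to $\mathbb E\|\Theta_t-\Theta^\star\|^2$. The proof is in Appendix B.

**Size of the constants.** The matrix depends on the problem through finitely many size parameters and does not use the location of $\theta^\star$. The proof gives $t_1\le\tau+\mathrm{poly}(\kappa)\log m$. Here $\tau$ is the number of rounds after which $B$ can be reached with *some* positive probability (Lemma B.3). How small that probability is affects $C_0$ and $C$, and hence the number of clients required. These constants can be very large, as one should expect from the hardness of global optimization (Nemirovski and Yudin, 1983).

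## 5 LOWER BOUND AND OPTIMAL RATE

We now show that one spurious minimum forces the logarithm, even for homogeneous clients.

**A4 (Fresh noise and a spurious minimum).** The $G^{(k)}_t$ are also independent across time, and $\inf_{\theta\in\mathcal X}\mathbb E\|G(\theta)-\nabla f(\theta)\|^2>0$. There are $\theta^\circ\in\mathcal X\setminus\{\theta^\star\}$ and $\beta_\circ\in(0,1)$ such that $\|T(\theta)-\theta^\circ\|\le(1-\beta_\circ)\|\theta-\theta^\circ\|$ near $\theta^\circ$.

Set $\ell(m,t):=\max\{1,\log(m/\log(4t))\}$.

**Theorem 5.1 (Lower bound).** *Assume A1, A2 and A4. Let $W$ be doubly stochastic, $N=\|W\|_F^2$ and $t\ge1$. Then:*

1. *$\mathbb E\|\Theta_t-\Theta^\star\|^2\ge cN$ from every initialization;*
2. *$\mathrm{Err}_t(W)\ge c$ whenever $\log(4t)\le c\,m\,e^{-CN}$;*
3. *$\mathrm{Err}_t(W)\ge c\,\big(4^{-t}+\ell(m,t)/m\big)$.*

In particular, any graph with stationary error $O(1/m)$ has $N=O(1)$. It then stays near $\theta^\circ$ for exponentially many iterations, as the complete graph does. At such horizons the logarithm does disappear.

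**Proposition 5.2 (Long horizons).** *Assume A1–A4. Whenever $C_0\log m\le n\le m/C_0$, there is a doubly stochastic $W$ with $\mathrm{Err}_t(W)\le C\log(m/n)/m$ for all $t\ge e^{Cn}$.*

Together, these results determine the optimal rate.

**Theorem 5.3 (Optimal rate).** *Assume A1–A4. For all $m,t\ge1$,*
$$c\Big(4^{-t}+\frac{\ell(m,t)}m\Big)\ \le\ \inf_W\mathrm{Err}_t(W)\ \le\ C\Big(e^{-ct}+\frac{\ell(m,t)}m\Big),$$
*where the infimum is over doubly stochastic $m\times m$ matrices.*

Both bounds hold for each individual problem satisfying the assumptions. The logarithm arises because a time-homogeneous chain can never stop exploring. It vanishes if the graph may change during a bounded number of initial rounds.

**Proposition 5.4 (Time-varying graphs).** *Assume A1–A4. There is a sequence of symmetric stochastic matrices, equal to $\frac1m\mathbf 1\mathbf 1^\top$ after $t_0$ rounds, for which $\mathrm{Err}_t\le2R^2(1-\gamma\mu)^{2(t-t_0)}+C/m$ whenever $t_0\le t\le e^{cm}$.*

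The results of this section are proved in Appendix C.

## 6 CONCLUSION

The choice of graph alone can make constant-step DSGD a global optimization method. This is possible exactly when there is no convex trap. For horizons from $C\log m$ to $\exp(m^{1-\delta})$, with any fixed $\delta>0$, the cost relative to the strongly convex case is a factor of order $\log m$ in the error.

Our matrices are dense and are designed to settle the rate, so we do not propose them for practical use. The fixed matrices in the upper bounds are also directed. The lower bound applies to symmetric matrices, but we do not prove that a fixed symmetric matrix attains it.

## References

- Aldous, D. and Vazirani, U. (1994). "Go with the winners" algorithms. *FOCS*.
- Arora, S., Barak, B. and Steurer, D. (2015). Subexponential algorithms for unique games and related problems. *J. ACM*.
- Azizian, W., Iutzeler, F., Malick, J. and Mertikopoulos, P. (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.
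- Boffi, N. and Slotine, J.-J. (2020). A continuous-time analysis of distributed stochastic gradient. *Neural Computation*.
- Dieuleveut, A., Durmus, A. and Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*
- Dong, J. and Tong, X. (2021). Replica exchange for non-convex optimization. *JMLR*.
- Esedoğlu, S. and Otto, F. (2015). Threshold dynamics for networks with arbitrary surface tensions. *Comm. Pure Appl. Math.*
- Fife, P. and McLeod, J. (1977). The approach of solutions of nonlinear diffusion equations to travelling front solutions. *Arch. Ration. Mech. Anal.*
- Giga, Y. and Kohn, R. (1985). Asymptotically self-similar blow-up of semilinear heat equations. *Comm. Pure Appl. Math.*
- Kantas, N., Parpas, P. and Pavliotis, G. (2019). The sharp, the flat and the shallow: can weakly interacting agents learn to escape bad minima? arXiv:1905.04121.
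- Koloskova, A., Loizou, N., Boreiri, S., Jaggi, M. and Stich, S. (2020). A unified theory of decentralized SGD with changing topology and local updates. *ICML*.
- Lian, X., Zhang, C., Zhang, H., Hsieh, C.-J., Zhang, W. and Liu, J. (2017). Can decentralized algorithms outperform centralized algorithms? *NeurIPS*.
- McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Pinnau, R., Totzeck, C., Tse, O. and Martin, S. (2017). A consensus-based model for global optimization and its mean-field limit. *Math. Models Methods Appl. Sci.*
- Swenson, B., Kar, S., Poor, H. V. and Moura, J. (2019). Annealing for distributed global optimization. arXiv:1903.07258.
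- Takezawa, Y., Koloskova, A. and Stich, S. (2026). Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Versini, L., Mangold, P. and Dieuleveut, A. (2026). Tight analysis of decentralized SGD: a Markov chain perspective. arXiv:2601.07021.
- Vlaski, S. and Sayed, A. (2021). Distributed learning in non-convex environments, Part II: polynomial escape from saddle-points. *IEEE Trans. Signal Process.*
- von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*.

# Supplementary Materials

Appendices A, B and C prove the results of Sections 3, 4 and 5 respectively.

## Additional Related Work

**Non-convex decentralized learning.** Standard analyses of DSGD bound the gradient norm (Lian et al., 2017; Koloskova et al., 2020; Takezawa et al., 2026) or the time needed to leave saddle points (Vlaski and Sayed, 2021). Swenson et al. (2019) prove asymptotic convergence to global minima, using vanishing step sizes and injected annealing noise. Boffi and Slotine (2020) and Kantas et al. (2019) study how coupling between agents affects the minima they find.

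**SGD as a Markov chain.** Our question comes from Versini et al. (2026), who build on Dieuleveut et al. (2020). For a single client and a non-convex objective, Azizian et al. (2024) show that the long-run law concentrates on a state that depends on the noise and need not be the global minimizer.

**Selection by function values.** Population methods (Aldous and Vazirani, 1994), consensus-based optimization (Pinnau et al., 2017) and replica exchange (Dong and Tong, 2021) favor good particles by testing or comparing them. Dong and Tong obtain linear convergence by pairing an exploring process with a refining one. We use a similar division of labor, but DSGD makes no comparisons and its weights never depend on the iterates.

**Techniques.** That a deeper well invades a shallower one under diffusion is classical (Fife and McLeod, 1977). The energy in Lemma A.1 is of the type used for threshold dynamics (Esedoğlu and Otto, 2015), and Gaussian weights in self-similar variables go back to Giga and Kohn (1985). Replacing wires by bundles to suppress noise is an idea of von Neumann (1956). The lower bound uses an elementary link between small-set expansion and large singular values, a relation studied by Arora et al. (2015).

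## A DETERMINISTIC CIRCUITS

In all proofs, we divide lengths by $R$ and replace $f$ by $\gamma(f-\min_{\mathcal X}f)/R^2$. Then $R=\gamma=1$, the function $f$ is $1$-smooth, and $T$ and all $S\in\mathcal S$ are $2$-Lipschitz. We write $\beta$ for the original $\gamma\mu$, and keep the names $r,\Delta$ for the rescaled quantities.

We have $f(T\theta)\le f(\theta)-\frac12\|\nabla f(\theta)\|^2$. Since $T(\mathcal X)\subset\mathcal X$, the gradient vanishes at a minimizer over $\mathcal X$. Hence $0\le f\le\frac12$ and $\|\nabla f\|\le1$ on $\mathcal X$.

The function $\Psi=\frac12\|\cdot\|^2-f$ is convex and has gradient $T$. Set $\Psi^*(v)=\max_{u\in\mathcal X}\{u\cdot v-\Psi(u)\}$. When $v=T(u)$, the maximum is attained at $u$.

**Lemma A.1.** *Let $K$ be a self-adjoint, positive semidefinite Markov operator on $L^2(\nu)$, where $\nu$ is a probability measure. For an $\mathcal X$-valued function $v$, set $\mathcal E_K(v)=\int\Psi^*(v)\,d\nu-\frac12\langle v,Kv\rangle$. Then:*

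- *(a) $\mathcal E_K(v)\ge\int f(Kv)\,d\nu\ge0$;*
- *(b) if $v=T(u)$, then $\mathcal E_K(v)\le\int f(u)\,d\nu+\frac12\langle v,(\mathrm{Id}-K)v\rangle$;*
- *(c) $\mathcal E_K(T(Kv))\le\mathcal E_K(v)$.*

*Proof.* For (a), use $\Psi^*(v)\ge Kv\cdot v-\Psi(Kv)$ and $K^2\preceq K$. For (b), note that $\Psi^*(v)=u\cdot v-\Psi(u)\le f(u)+\frac12\|v\|^2$.

For (c), let $v^+=T(Kv)$, so that $\Psi^*(v^+)=Kv\cdot v^+-\Psi(Kv)$. Subtracting the inequality used in (a), and then using $K\succeq0$,
$$\int\big(\Psi^*(v^+)-\Psi^*(v)\big)\,d\nu\le\langle Kv,v^+-v\rangle\le\tfrac12\langle v^+,Kv^+\rangle-\tfrac12\langle v,Kv\rangle.\qquad\square$$

*Proof of Proposition 3.1.* Set
$$a=2/\varepsilon,\qquad\lambda=1-\varepsilon^4/256,\qquad\vartheta=\lambda^{-2}-1\in[\varepsilon^4/128,\,1],\qquad h_t=a^2\lambda^{2t}(1-\lambda^2).$$
On the circle $\mathbb R/\mathbb Z$, let $H_t$ be convolution with $\mathcal N(0,h_t)$. Let $v_0$ equal $T(y)$ on $[0,w)$ and $T(x)$ on $[w,1)$, and define
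$$u_t=H_tv_t,\qquad v_{t+1}=T(u_t).$$
For $s\in\mathbb R/\mathbb Z$ and a standard Gaussian $\xi$, let $U_{t,s}=u_t(s+a\lambda^{t+1}\xi)$. Denote its mean by $o_t(s)$ and its total variance by $V_t(s)$.

*Step 1: the local average of the loss.* Fix $s$ and set $z_t(\xi)=v_t(s+a\lambda^t\xi)$. Let $Kz(\xi)=\mathbb E[z(\xi')\mid\xi]$, where $\xi'$ is a standard Gaussian with correlation $\lambda$ to $\xi$. This Mehler operator has eigenvalues $\lambda^j$, so Lemma A.1 applies to it with the Gaussian measure.

By the choice of $h_t$, we have $Kz_t(\xi)=U_{t,s}$. Hence $z_{t+1}=T(Kz_t)$, and Lemma A.1 gives
$$\mathbb Ef(U_{t,s})\le\mathcal E_K(z_0)\le(1-w')f(x)+w'f(y)+\tfrac14\mathbb P\big(z_0(\xi)\ne z_0(\xi')\big),$$
where $w'=\mathbb P(s+a\xi\in[0,w)\bmod1)$.

The periodization of a probability density differs from $1$ by at most the total variation of that density. For a Gaussian with standard deviation $\sigma$, this is less than $1/\sigma$. Thus $|w'-w|\le\varepsilon/2$.

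The midpoint $s+a(\xi+\xi')/2$ is independent of $\xi-\xi'$ and has density at most $2$ on the circle. Since $v_0$ has at most two jumps,
$$\mathbb P\big(z_0(\xi)\ne z_0(\xi')\big)\le4a\,\mathbb E|\xi-\xi'|\le4a\sqrt{2(1-\lambda)}\le\varepsilon .$$
Finally, $f+\frac12\|\cdot\|^2$ is convex. For all $t$ and $s$ we therefore have
$$f(o_t(s))\le\mathbb Ef(U_{t,s})+\tfrac12V_t(s)\le(1-w)f(x)+wf(y)+\tfrac\varepsilon2+\tfrac12V_t(s).\tag{1}$$

*Step 2: the variances are summable.* Apply Lemma A.1 to $H_t$, with the uniform measure on the circle. By (c),
$$\mathcal E_{H_t}(v_t)\le\mathcal E_{H_{t-1}}(v_{t-1})-\tfrac12\langle v_t,(H_t-H_{t-1})v_t\rangle .$$
These energies are non-negative by (a), and the initial one is at most $1$ by (b). Hence
$$\sum_{t\ge1}\langle v_t,(H_t-H_{t-1})v_t\rangle\le2 .$$
At frequency $j$, write $b=2\pi^2j^2h_t$. The Fourier multiplier of $H_t-H_{t-1}$ is $e^{-b}(1-e^{-\vartheta b})\ge\vartheta be^{-2b}$. The quadratic form $v_t\mapsto h_t\|u_t'\|_{L^2}^2$ has multiplier $2be^{-2b}$. It follows that $\sum_{t\ge1}h_t\|u_t'\|_{L^2}^2\le4/\vartheta$.

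The Gaussian Poincaré inequality gives
$$\int V_t(s)\,ds\le a^2\lambda^{2t+2}\|u_t'\|_{L^2}^2=h_t\|u'_t\|_{L^2}^2/\vartheta .$$
So $\sum_{t\ge1}\int V_t\le4/\vartheta^2$. Take $t_\varepsilon=\lceil8/(\vartheta\varepsilon)^2\rceil=O(\varepsilon^{-10})$. By Markov's inequality, $V_t(s)\le\varepsilon/2$ on at least a fraction $1-\varepsilon$ of $\{1,\dots,t_\varepsilon\}\times\mathbb R/\mathbb Z$. On that set, the excess in (1) is at most $3\varepsilon/4$.

*Step 3: finite circuits.* Cut the circle into $Q$ equal cells, with $wQ$ an integer. Run the same recursion, replacing $u_t$ on each cell by its value at the midpoint. The function $u_t$ is $h_t^{-1/2}$-Lipschitz. Each step therefore at most doubles the uniform error and adds $1/(Q\sqrt{h_t})$.

Treat $o_t(s)=\mathbb E\,v_t(s+a\lambda^t\xi)$ in the same way. For each $t\le t_\varepsilon$ and each cell, this defines a circuit of depth $t+1$. For $Q$ large, depending only on $(w,\varepsilon)$, its output is within $\varepsilon/4$ of $o_t(s)$ throughout the cell. Since $f$ is $1$-Lipschitz, the total excess is at most $\varepsilon$. Lengthen all these circuits to depth $t_\varepsilon+1$ by steps of $T$, which do not increase $f$. $\square$

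*Proof of Proposition 3.2.* Set
$$w=1/\lceil2/\Delta\rceil,\qquad q=\lceil w^{-1}\log(1/\Delta)\rceil,\qquad\varepsilon=\min\{w\Delta/4,\ r/(8q)\}.$$
Let $k$ be the least positive integer with $(1-\beta)^k\le\min\{1/8,\sqrt{\Delta/2}\}$. Then $f\circ T^k\le\Delta/4$ on $B$.

Perform $q$ rounds. In each round, replace $x$ by $\mathsf J(T^kx,T^ky)$, with $\mathsf J$ drawn uniformly and independently from the family of Proposition 3.1. Meanwhile, advance $y$ by the same number of steps of $T$. With probability at least $1-q\varepsilon$, the Jensen inequality holds in every round. On that event there are two cases.

- If $x\in B$ at the start of a round, then at its end $f(x)\le\Delta/4+w/2+\varepsilon\le\Delta$. So $x$ stays in $B$.
- If $y\in B$ initially, then $y$ stays in $B$, and each round replaces $f(x)$ by at most $(1-w)f(x)+w\Delta/2$. After $q$ rounds, $f(x)\le e^{-wq}/2+\Delta/2\le\Delta$.

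In both cases the final $x$ is in $B$, so $T^kx$ is within $r/8$ of $\theta^\star$.

Now average these circuits over all possible draws. The result is a single circuit whose output is within $r/8+q\varepsilon\le r/4$ of $\theta^\star$. Replace its weights by rational ones, moving the output by at most $r/4$ uniformly. Then average it with the copy in which the inputs are exchanged. The depth is $O(q(k+\varepsilon^{-10}))$, which is polynomial in $\kappa$. $\square$

## B GLOBAL CONVERGENCE OF DSGD

### B.1 Clients as edges

Consider a connected directed multigraph with $m$ edges, in which every vertex $v$ has equal in-degree and out-degree $n_v$. Identify the clients with the edges, and set
$$W_{k\ell}=\frac{\mathbb 1\{\mathrm{head}(\ell)=\mathrm{tail}(k)\}}{n_{\mathrm{tail}(k)}}.$$
This matrix is doubly stochastic and irreducible. For $t\ge1$, all edges leaving $v$ hold a common parameter $x_v(t)$. In one iteration, each edge $k$ applies $S^{(k)}_t=\mathrm{Id}-G^{(k)}_t$ to the value at its tail, and each vertex averages what it receives.

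A **bundle** is the set of all edges with a given tail and head. For a bundle $b$, let
$$Z_{b,t}=\sup_{\theta\in\mathcal X}\Big\|\frac1{|b|}\sum_{k\in b}S^{(k)}_t(\theta)-T(\theta)\Big\|.$$
The summands are i.i.d., bounded and $2$-Lipschitz on a bounded subset of $\mathbb R^d$. Dudley's entropy bound (Vershynin, 2018, Chapter 8) gives $\mathbb EZ_{b,t}\le C/\sqrt{|b|}$. The bounded differences inequality (McDiarmid, 1989) then gives, for all $s>0$,
$$\mathbb P(Z_{b,t}>s)\le Ce^{-c|b|s^2},\qquad\mathbb EZ_{b,t}^2\le C/|b|.\tag{2}$$

For $t\ge2$, the value $x_v(t)$ differs from its noiseless update by at most
$$Z_{v,t}:=\sum_{b\text{ into }v}\frac{|b|}{n_v}Z_{b,t}.$$
If $v$ has a bounded number of incoming bundles and $s$ is fixed, (2) yields
$$\mathbb P(Z_{v,t}>s)\le Ce^{-cn_v}.\tag{3}$$

**Lemma B.1.** *Suppose that the graph has at most $\Lambda$ bundles. Suppose also that $\mathbb E\,\#\{k:\theta^{(k)}_s\notin B\}\le\Lambda$ for $t_1\le s<t$, where $t_1\ge1$. Then*
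$$\tfrac1m\mathbb E\|\Theta_t-\Theta^\star\|^2\le2(1-\beta)^{2(t-t_1)}+C\Lambda/m .$$

*Proof.* The matrix $W$ has operator norm $1$, and $n_vZ_{v,s}^2\le\sum_{b\text{ into }v}|b|Z_{b,s}^2$ by convexity. Hence
$$\|\Theta_{s+1}-\Theta^\star\|\le(1-\beta)\|\Theta_s-\Theta^\star\|+\#\{k:\theta^{(k)}_s\notin B\}^{1/2}+\Big(\sum_b|b|Z_{b,s+1}^2\Big)^{1/2}.$$
Take $L^2$ norms, use (2), and iterate from $\|\Theta_{t_1}-\Theta^\star\|\le\sqrt m$. $\square$

### B.2 Three components

Given a circuit with rational weights, set $\pi=1$ at the output and $\pi_u=\sum_v\pi_v\omega_{vu}$ at the other nodes. Discard the nodes with $\pi_u=0$. The **realization with flow $n$** has $n\pi_v\omega_{vu}$ edges from $u$ to $v$. It has $n$ edges between consecutive layers, and every internal vertex has equal in-degree and out-degree.

All flows will be multiples of a fixed integer $n_\star$, chosen so that these multiplicities are integers. The output of a realization at a given time uses exactly one map from each of its clients. By A2 these maps are i.i.d., whatever the dependence across time. The events in the next three lemmas depend only on such maps.

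**Lemma B.2 (Gate).** *Realize $\mathsf O$ with flow $n$. Each input then has out-degree $n/2$. With probability at least $1-Ce^{-cn}$, the output is in $B$ for every pair of inputs of which one is in $B$.*

*Proof.* The degrees follow from symmetry. Suppose that every vertex has $Z_v\le2^{-D}r/2$ at the time it is used. The output then differs from that of $\mathsf O$ by at most $r/2$. Apply (3) and Proposition 3.2. $\square$

An **explorer** is the realization of a complete $I$-ary tree of depth $\tau$, directed towards its root. Its weights are uniform, and all its leaves are identified with a single input.

**Lemma B.3 (Explorer).** *Under A1–A3, there are integers $\tau,I$, a number $p>0$ and a finite cover $\mathcal U$ of $\mathcal X$ with the following property. For each $U\in\mathcal U$ and each flow $n$ divisible by $I^\tau$, the explorer maps all of $U$ into $B$ with probability at least $p^{\tau n}$.*

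*Proof.* Define
$$\mathcal R_0(\theta)=\{\theta\},\qquad\mathcal R_{j+1}(\theta)=\overline{\mathrm{conv}}\bigcup_{S\in\mathcal S}S(\mathcal R_j(\theta)).$$
The map $\mathcal R_j$ is $2^j$-Lipschitz for the Hausdorff distance. Thus $O_j=\{\theta:\mathrm{dist}(\theta^\star,\mathcal R_j(\theta))<r\}$ is open in $\mathcal X$.

Since $T$ is the mean of the random map, $T(\mathcal R_j(\theta))\subset\mathcal R_{j+1}(\theta)$ and $\mathcal R_j(T\theta)\subset\mathcal R_{j+1}(\theta)$. These inclusions give $O_j\subset O_{j+1}$ and $T^{-1}(O_j)\subset O_{j+1}$. Let $O=\bigcup_jO_j$.

If $T\theta=\theta$, the sets $\mathcal R_j(\theta)$ increase. The closure of their union is convex and stable under $\mathcal S$, so it contains $\theta^\star$ by A3. Hence $O$ contains every fixed point of $T$.

For any $\theta$, the limit points of $(T^i\theta)_i$ are fixed points, by the descent inequality. So $T^i\theta\in O$ for some $i$, and therefore $\theta\in O$. By compactness, $O_\tau=\mathcal X$ for some $\tau\ge1$, and
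$$\max_{\theta\in\mathcal X}\mathrm{dist}(\theta^\star,\mathcal R_\tau(\theta))<r .$$

Every point in the closed convex hull of a subset of $\mathcal X$ is within $2/\sqrt I$ of an average of $I$ of its points (Vershynin, 2018, Theorem 0.0.2). By induction, every point of $\mathcal R_\tau(\theta)$ is within $2^{\tau+1}/\sqrt I$ of the output of the tree, for some assignment of maps in $\mathcal S$ to its edges. Choose $I$ so large that, for each $\theta$, some assignment gives an output at distance strictly less than $r$ from $\theta^\star$.

This remains true for inputs in a neighborhood $U$ of $\theta$, provided each client's map is close enough to the map assigned to its tree edge. The neighborhood and the tolerance do not depend on $n$. By the definition of the support, each of the $\tau n$ clients meets its condition with positive probability. Take a finite subcover, and let $p$ be the least of these finitely many probabilities. $\square$

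Let $\eta=\beta r/4$, and take $n_\star\ge2/\eta$. An **amplifier** has vertices $v_0,\dots,v_J$ and integers $n_0\le\dots\le n_J$ with $n_j\le(1+\eta)n_{j-1}$, no value occurring more than twice. For $j\ge1$, the vertex $v_j$ receives $n_{j-1}$ edges from $v_{j-1}$. It also receives $n_j-n_{j-1}$ edges from a distinguished vertex, the **hub**. We allow up to $\eta n_J$ additional loops at $v_J$.

**Lemma B.4 (Amplifier).** *For each $t\ge1$, the following holds with probability at least $1-Ce^{-cn_0}$, whatever values the hub takes. If $x_{v_0}(t)\in B$, then $x_{v_j}(t+j)\in B$ for all $j\le J$.*

*Proof.* Require that the bundle from $v_{j-1}$ to $v_j$ has $Z\le\beta r/2$ at time $t+j$, for every $j$. By (2), this fails with probability at most $\sum_jCe^{-cn_j}\le C'e^{-cn_0}$. The other edges into $v_j$ have total weight at most $2\eta$. By induction, the distance to $\theta^\star$ is at most $(1-\beta)r+\beta r/2+2\eta=r$. $\square$

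**Closing the loop.** Suppose we have an acyclic network with at most $Cn_0$ edges. Its only source is the hub, and its only sink is a vertex $v_0$ of in-degree $n_0$. All its other vertices have equal in-degree and out-degree. If $m/n_0$ is large, we complete it to a graph with exactly $m$ edges as follows.

Attach an amplifier with $n_j=\lfloor(1+\eta)n_{j-1}\rfloor$, taking as many stages as fit. Let $\rho$ be the number of edges left over. If $\rho\ge n_0$, insert a stage of size $\rho$ in the sorted sequence. Otherwise, add $\rho$ loops at the last vertex. This is allowed because $n_J\ge cm\ge n_0/\eta$.

Finally, identify $v_J$ with the hub. Every other vertex has equal in-degree and out-degree, so the hub does too. Before the insertion we have $n_j\ge(1+\eta/2)n_{j-1}$, and hence
$$J\le1+(3/\eta)\log(m/n_0).\tag{4}$$

### B.3 Proof of Theorem 4.1

Let $\delta=\beta r/8$. Enlarge $n_\star$ so that two conditions hold. Every gate with flow at least $n_\star$ fails with probability at most $\delta/2$. Every bundle of size at least $n_\star$ has $Z>\beta r/2$ with probability at most $\delta$.

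*Tournaments.* A module of level $0$ is an explorer with flow $n_\star$ whose input is the hub. A module of level $j+1$ consists of two disjoint modules of level $j$ feeding a gate with flow $2^{j+1}n_\star$. All paths through a module of level $j$ have length $\tau+jD$. Its output at a given time thus depends on a single past value of the hub.

For $U\in\mathcal U$, let $p_j$ be the probability that a module of level $j$ maps all of $U$ into $B$. Lemmas B.2 and B.3 and independence give
$$p_0\ge p^{\tau n_\star},\qquad p_{j+1}\ge(1-\delta/2)\big(1-(1-p_j)^2\big).$$
The map on the right is increasing on $[0,1]$. Its iterates from any positive value converge to $2-(1-\delta/2)^{-1}>1-\delta$. Fix $h$ such that $p_h\ge1-\delta$ for every $U$.

*The graph.* Round $n$ up to $n_0=M2^hn_\star$, with $M$ an integer. Take $M$ modules of level $h$. Join each of their outputs to a vertex $v_0$ by a bundle of $2^hn_\star$ edges, and close the loop.

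*The value at $v_0$.* Fix $t\ge\tau+hD+2$ and $U\in\mathcal U$. Say that a module fails if it does not map $U$ into $B$, or if its outgoing bundle has $Z>\beta r/2$. Here we use the maps that enter the computation of $x_{v_0}(t)$.

Failures are independent and have probability at most $2\delta$. By Hoeffding's inequality and a union bound over $\mathcal U$, with probability at least $1-Ce^{-cn}$, at most a fraction $3\delta$ of the modules fail for each $U$. Whatever the value of the hub was, we then have
$$\|x_{v_0}(t)-\theta^\star\|\le(1-\beta/2)r+3\delta\le r-\delta.\tag{5}$$

*Conclusion.* Let $t\ge\tau+hD+J+2$. By (5) and Lemma B.4, $\mathbb P(x_{v_j}(t)\notin B)\le Ce^{-cn}$ for every $j$. At most $Cn$ clients have their tail outside the amplifier. For $C_0$ large, it follows that
$$\mathbb E\,\#\{k:\theta^{(k)}_t\notin B\}\le Cn+Cme^{-cn}\le C'n .$$
The graph has at most $Cn+2J\le C'n$ bundles. Lemma B.1 and (4) prove the theorem, with $t_0=\tau+hD+3$. Since $2^h\le m$, we also have $t_1\le\tau+\mathrm{poly}(\kappa)\log m$. $\square$

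**Remark B.5 (Empirical objective).** Suppose that the clients are drawn independently from a population, and that $\nabla f_k$ is the mean of $G^{(k)}_t$ given client $k$. Let $\hat\theta$ minimize $\hat f=\frac1m\sum_kf_k$ over $\mathcal X$, and let $Z=\sup_{\mathcal X}\|\nabla\hat f-\nabla f\|$. Then $f(\hat\theta)\le Z$ and $\nabla\hat f(\hat\theta)=0$. If $Z\le\Delta$, then $\hat\theta\in B$, and A1 gives $\beta\|\hat\theta-\theta^\star\|\le Z$. So in all cases $\|\hat\theta-\theta^\star\|\le Z/\min\{\beta,\Delta\}$. The argument for (2) now gives $\mathbb E\|\hat\theta-\theta^\star\|^2\le C/m$.

## C LOWER BOUND AND OPTIMAL RATE

*Proof of Theorem 5.1.* Write $\Theta_{t+1}=WT(\Theta_t)+W\zeta_{t+1}$, where $T$ acts on each block. Given the past, the blocks of $\zeta_{t+1}$ are independent and centered. They have norm at most $1$ and second moment at least $c$. Thus $W\zeta_{t+1}$ is a sum of independent vectors, the $k$-th being bounded by the norm of column $k$ of $W$. Conditionally on the past,
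$$cN\le\mathbb E\|W\zeta_{t+1}\|^2\le N,\qquad\mathbb P(\|W\zeta_{t+1}\|\ge s)\le2e^{-s^2/(2N)}.\tag{6}$$
The tail bound is the inequality of Pinelis (1994): for independent centered vectors in a Hilbert space with $\|X_k\|\le b_k$, one has $\mathbb P(\|\sum X_k\|\ge s)\le2\exp(-s^2/(2\sum b_k^2))$. Claim 1 follows from (6).

For the rest of the proof, start at $\Theta^\circ=\mathbf 1\otimes\theta^\circ$. Set $g=\|\theta^\circ-\theta^\star\|$, and let $r_\circ\le1$ be a radius on which the contraction in A4 holds.

*Step 1: at some scale, $W$ dilutes every set.* Set
$$\epsilon=(\beta_\circ r_\circ/2)^2,\qquad s_j=\tfrac14mg^2(1+4/\epsilon)^{-j}.$$
Call $j$ *bad* if some set of clients $I_j$ satisfies $|I_j|\le s_j$ and $\|W\mathbf 1_{I_j}\|^2>\epsilon s_j$.

Suppose that $0,\dots,J-1$ are all bad. The sets $I_j'=I_j\setminus\bigcup_{j<i<J}I_i$ are disjoint. Each is obtained from $I_j$ by removing at most $\sum_{i>j}s_i=\epsilon s_j/4$ clients. Since $W$ has operator norm $1$,
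$$\|W\mathbf 1_{I'_j}\|>\tfrac12\sqrt{\epsilon s_j}\ge\tfrac12\sqrt\epsilon\,\|\mathbf 1_{I'_j}\| .$$
The vectors $\mathbf 1_{I_j'}$ are non-zero and orthogonal, so $N\ge J\epsilon/4$. Hence some $j\le4N/\epsilon$ is not bad. Its scale $s=s_j$ satisfies $s\ge c\,m\,e^{-CN}$.

*Step 2: this scale confines the chain.* Let $\rho=r_\circ\sqrt s$, and suppose that $\|\Theta-\Theta^\circ\|\le\rho$. The set $I$ of clients at distance more than $r_\circ$ from $\theta^\circ$ has at most $s$ elements. Split the vector $T(\Theta)-\Theta^\circ$ according to $I$. Since $W$ has non-negative entries and $\mathcal X$ has diameter $1$,
$$\|WT(\Theta)-\Theta^\circ\|\le(1-\beta_\circ)\rho+\|W\mathbf 1_I\|\le(1-\beta_\circ/2)\rho .$$
By (6) and a union bound over time,
$$\mathbb P(\|\Theta_t-\Theta^\circ\|>\rho)\le2t\,e^{-\epsilon s/(2N)}\le2t\exp(-c\,m\,e^{-CN}).$$
Also $\rho\le\frac12g\sqrt m=\frac12\|\Theta^\circ-\Theta^\star\|$. If the last probability is at most $\frac12$, then $\mathrm{Err}_t(W)\ge g^2/8$. This is claim 2.

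*Step 3: the rate.* If the condition in claim 2 fails, then $N\ge c\,\ell(m,t)$, where we use $N\ge1$ to absorb constants. Claims 1 and 2 thus give $\mathrm{Err}_t(W)\ge c\,\ell(m,t)/m$ in both cases.

Since $T$ is $2$-Lipschitz and fixes $\theta^\circ$, (6) gives $\mathbb E\|\Theta_t-\Theta^\circ\|^2\le4^tN$. By claim 1,
$$g^2\le2\,\mathrm{Err}_t(W)+2\cdot4^tN/m\le C\,4^t\,\mathrm{Err}_t(W).$$
This proves claim 3. $\square$

*Proof of Proposition 5.2.* We replace the many small explorers by one large explorer, and let the network remember its successes. Round $n$ up to a multiple of $n_\star$, and let $A$ be a large integer.

The hub feeds an explorer with flow $n$. This is followed by an amplifier from size $n$ to size $An$, with $n_j=\min\{An,\lfloor(1+\eta)n_{j-1}\rfloor\}$. Its last vertex is the first input of a gate with flow $2An$. The second input of the gate is the hub itself. Take the output of the gate as $v_0$, and close the loop.

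All vertices have degree at least $cn$ and boundedly many incoming bundles. The graph has at most $C\log(m/n)$ bundles.

Let $P$ be the length of the full loop through the second input, and $P'$ its length through the first, so that $P\le P'\le m$. Define two events.

- $\mathcal K_t$ is the event that the gate and the closing amplifier behave as in Lemmas B.2 and B.4, in the computation that reaches the hub at time $t$. We have $\mathbb P(\mathcal K_t^c)\le Ce^{-cAn}$.
- $\mathcal F_t$ is the event that the first input of the gate is in $B$ at time $t-P$. By Lemmas B.3 and B.4 and independence across time, it has probability at least $e^{-C_1n}$ given the history up to time $t-P'$.

These constants do not depend on $A$, and we may take $C_1\ge1$.

On $\mathcal K_t$, the hub is in $B$ at time $t$ if it was in $B$ at time $t-P$, or if $\mathcal F_t$ occurs. Let $i_0=P'\lceil e^{2C_1n}\rceil$ and $t>i_0P+P'$. If the hub is outside $B$ at time $t$, then either some $\mathcal K_{t-iP}$ with $0\le i\le i_0$ fails, or all the corresponding $\mathcal F_{t-iP}$ fail. For the second event, condition successively along the indices $i$ that are multiples of $P'$. Since $P'\le m\le e^n$, taking $A$ large gives
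$$\mathbb P(x_{\mathrm{hub}}(t)\notin B)\le C(i_0+1)e^{-cAn}+\exp(-e^{C_1n})\le C'e^{-n}.$$

A vertex is in $B$ if all its in-neighbors were in $B$ at the previous time and its error $Z_v$ is at most $\beta r$. Every backward path meets the hub within $m$ steps. Take a union bound over the last $m+1$ times and over the vertices, using (3). For $t\ge e^{Cn}$ and $C_0$ large, all vertices are in $B$ at time $t$ except with probability $Cm^2e^{-cn}\le C/m$.

Lemma B.1 now applies with $\Lambda=C\log(m/n)$. Its transient term is $O(1/m)$ once the constant in $e^{Cn}$ is increased. $\square$

*Proof of Theorem 5.3.* The lower bound is Theorem 5.1. For the upper bound we may assume that $m$ and $t$ are large, since the error never exceeds $1$.

If $t\le e^{\sqrt m}$, then $\ell(m,t)\ge c\log m$. Apply Theorem 4.1 with $n=\lceil\max\{C_0\log m,\ me^{-\beta rt/24}\}\rceil$, for which $t_1\le t_0+1+t/2$.

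If $t>e^{\sqrt m}$, apply Proposition 5.2 with $n=\lfloor\min\{(\log t)/C,\ m/C_0\}\rfloor$. $\square$

*Proof of Proposition 5.4.* We may assume that $m$ is large. Average globally in the first round. Then split the clients into teams of size $2^hn_\star$, leaving a fraction at most $\delta$ unassigned. Unassigned clients run local steps.

Each team executes a module of level $h$, one layer per round. Its members play the edges of the current layer. Those with a common head average together, and then play the edges that leave this head. Each such round uses a symmetric block-averaging matrix. By A4, the maps involved are i.i.d.

After these $\tau+hD$ rounds, use the complete graph forever. The unassigned clients add at most $\delta$ to the bound (5). So the first global average is in $B$ with probability at least $1-Ce^{-cm}$. By (2), each later round leaves $B$ with probability at most $Ce^{-cm}$.

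The complete graph is a single vertex with a single bundle. Hence Lemma B.1 applies with $\Lambda=C$ for all $t\le e^{c'm}$, if $c'$ is small enough. $\square$
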